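# Commission Wars in Recommendation Systems Can Be Chaotic with Six or More Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walunj, Kavitha, Nair and Agarwal study sellers who pay commissions to a platform for positions in a ranked menu of $M$ items. For sellers of unequal strengths they propose an *equilibrium cycle*, a set of commission profiles within which the sellers keep outbidding one another. We ask whether the motion inside this set repeats itself. We take their game with exponential demand, seller-set prices and distinct strengths, and let the $M$ strongest sellers best respond in a fixed order, on a grid with a small tick $\varepsilon$.

If $M\le5$ and the sellers revise from weakest to strongest, the motion does repeat: there are at most $M$ periodic orbits, each made of at most $M$ bidding wars. In contrast, for every $M\ge6$, every exploration probability $\gamma\in(0,1]$ and every revision order, there is a nonempty open set of strengths for which the dynamics started from low commissions is chaotic. A change of a bounded number of ticks then grows to a size independent of $\varepsilon$ within $O(\log(1/\varepsilon))$ wars. For $M=6$, $\gamma\ge0.861$ and the weakest-first order, we give an explicit open set of strengths for which this happens from every initial profile.

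## 1. Introduction

A platform that ranks sellers by what they pay invites a commission war. Each seller pays a little more than a rival in order to move ahead of it. Eventually one of them prefers a lower position at a much lower commission, and the commissions crash.

Walunj, Kavitha, Nair and Agarwal [1] model this competition with cascade customers [2]. They describe its outcome by a $\mu$-connected equilibrium cycle, which extends the solution concept of [3]. In their game it is a product of intervals, whose common lower end is a *threat point* set by the strongest seller outside the menu. Their simulations, for menus of three and ten items, show a war that restarts from the threat point and repeats [1, Section 7.4].

A product of intervals tells us where the commissions lie, but not how they move. A platform that has watched a few wars would like to know whether it can predict the later ones. We therefore ask: *is the motion within the equilibrium cycle actually a cycle?*

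The answer depends on the length of the menu. Our results concern exponential demand, seller-set prices, distinct strengths, and best responses on a fine grid.

- *Short menus are periodic* (Theorem 1). Let $M\le5$ and let the weakest seller revise first, then the next weakest, and so on. Then every crash after the first ends in one of at most $M$ profiles, however fine the grid.
- *Longer menus can be chaotic* (Theorem 2). For every $M\ge6$, every $\gamma\in(0,1]$ and every fixed revision order, there is an open set of strengths for which trajectories from low commissions are exponentially sensitive to perturbations. Thus six is the exact threshold for the weakest-first order.
- *Chaos can be unavoidable* (Theorem 3). For $M=6$, $\gamma\ge0.861$ and the weakest-first order, there is an explicit open set of strengths for which every trajectory is sensitive in this way.

### Literature review

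Sawtooth bidding in first-price position auctions was documented by Edelman and Ostrovsky [4] and analysed by Zhang and Feng [5]. It parallels the Edgeworth price cycles of Maskin and Tirole [6], whose three-firm version was computed by Noel [7]. Kolumbus and Nisan [8] solve a two-bidder, two-slot auction and simulate regret-minimizing agents in it. Civilini and Latora [9] observe irregular price cycles numerically in a spatial model. We know of no earlier proof of chaos for best-response outbidding in a position auction, or of a threshold in the number of slots.

Chaos is known in other game dynamics, including Cournot adjustment [10] and fictitious play [11]. The closest result for auctions is due to Anagnostides, Gemp, Piliouras and Spendlove [12], who study second-price autobidders with return-on-spend constraints. They obtain chaos in markets designed to simulate Chua's circuit, and in discrete time under large learning rates. Here there is one menu, each seller is described by one number, and the chaos persists as the tick tends to zero.

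Our method reduces a flow with piecewise constant speeds to an expanding one-dimensional map. Chase, Serrano and Ramadge [13] used this idea for switched flow systems.

Section 2 gives the model, Section 3 treats short menus, and Sections 4 and 5 treat long menus. Section 6 concludes. The proofs are in the appendices.

## 2. Problem description

### 2.1 The seller game

We use the unified seller game of [1, Section 6]. For exponential demand it coincides, for every $\gamma$, with the game in which the sellers prefix their prices.

There are $N>M\ge2$ sellers. Seller $a$ has price sensitivity $\alpha_a$ and break-even commission $\eta_a$, and offers a commission $\delta_a$. The platform ranks the sellers by $\delta_a/\alpha_a$, breaks ties uniformly, and displays the first $M$. In position $j\le M$, seller $a$ earns
$$
\frac{\eta_a-\delta_a}{e\,\alpha_a}\,\theta^{j-1},\qquad \theta:=\gamma(1-e^{-1})\in(0,2/3).
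$$

Label the sellers so that $\eta_a/\alpha_a$ decreases, and assume that it does so strictly. As in the equilibrium cycle of [1], each seller $a>M$ stays at $\delta_a=\eta_a$. This fixes the threat point $r=\eta_{M+1}/\alpha_{M+1}$.

For $k\le M$, define the *bid* $b_k=\delta_k/\alpha_k-r$ and the *strength* $v_k=\eta_k/\alpha_k-r$. Every vector with $v_1>\dots>v_M>0$ arises in this way. Dropping the factor $1/e$, seller $k$ earns $(v_k-b_k)\theta^{j-1}$ in position $j$. We call the expected value of $\theta^{j-1}$ its *weight*.

### 2.2 Revision dynamics

Seller $k$ bids multiples of a tick $\varepsilon$ in $(0,v_k)$. In each *round* the $M$ sellers revise once, in a fixed order. Each moves to its lowest best response on the grid. Such a move is within $\varepsilon$ of optimal among all real bids, so this is a form of the $\varepsilon$-best response dynamics of [1]. The order $M,M-1,\dots,1$ is called *weakest-first*.

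Throughout, $\varepsilon$ is small in terms of $M,\theta,v$, and the constants in $O(\cdot)$ depend only on these.

**Lemma 1 (Best responses).** *A best response $b$ of seller $k$ earns at least $\theta^{M-1}(v_k-\varepsilon)$. No other seller bids $b$ or $b+\varepsilon$. Either $b=\varepsilon$, or another seller bids $b-\varepsilon$.*

Hence, after two rounds, $b_k\le(1-\theta^{M-1})v_{\max\{k,2\}}+2\varepsilon$ for all $k$. When the $\alpha_a$ are equal, the bids therefore stay within $2\varepsilon$ of the set in [1, Theorem 3].

In a profile without ties, a *block* is a maximal set of sellers whose bids are consecutive multiples of $\varepsilon$. Its *level* is its highest bid, and the *leading block* is the one with the highest level. The profile is *tidy* if, within each block, the bids increase in the order in which the sellers will next revise. By Lemma 1, every profile is tidy after one round, and tidiness is preserved.

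In a tidy profile, a revising seller leaves from the bottom of its block. It then joins the top of a block of other sellers, or takes the *floor* by bidding $\varepsilon$. We assign level $0$ to the floor. Suppose two options have levels $x>z$, and the higher one puts seller $k$ ahead of $n$ more sellers. Seller $k$ prefers the higher one exactly when $v_k-x-\varepsilon>\theta^n(v_k-z-\varepsilon)$, that is, when
$$
x-\theta^nz<(1-\theta^n)(v_k-\varepsilon).\tag{1}
$$
If (1) holds, it also holds for larger $n$ and larger $v_k$.

Let a round last $\varepsilon$ units of time. A block whose $n\ge2$ members keep choosing it then rises at speed $n$.

### 2.3 Crashes and chaos

A *crash* is a round, other than the first, at the end of which the highest bid is lower than at its start. A *war* is the stretch from one crash to the next. For an initial profile $b$, let $c_0(b)=b$, and let $c_n(b)$ be the profile at the end of the $n$-th crash.

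On a fixed grid every trajectory is eventually periodic. Chaos must therefore be expressed by bounds that are uniform in $\varepsilon$. Let $b^\Delta$ be the profile obtained by adding $\Delta$ to the bids in the leading block of $b$.

**Definition 1 (Chaos).** Let $K,d>0$ and $\Lambda>1$. A tidy profile $b$ is *$(K,\Lambda,d)$-expansive* if, for all multiples $\Delta,\Delta'\in[0,d]$ of $\varepsilon$ and all $n\ge0$, the profiles below are defined and
$$
\max_{0\le j\le n}\|c_j(b^\Delta)-c_j(b^{\Delta'})\|_\infty\le d
\quad\Longrightarrow\quad
|\Delta-\Delta'|\le K(\Lambda^{-n}+\varepsilon).\tag{2}
$$
The dynamics is *chaotic from* a set of initial profiles if there are $K,\Lambda,d$, independent of $\varepsilon$, with the following property. For all small $\varepsilon$ and every grid profile $b$ in the set, each of $c_2(b),c_3(b),\dots$ is $(K,\Lambda,d)$-expansive.

Condition (2) gives two standard features of chaos.

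- *Sensitive dependence.* Any shift between $2K\varepsilon$ and $d$ grows beyond $d$ within $O(\log(1/\varepsilon))$ wars.
- *Positive entropy.* The number of sequences $(c_0,\dots,c_n)$ that are pairwise more than $d$ apart is at least a constant times $\min\{\Lambda^n,1/\varepsilon\}$.

## 3. Short menus: periodic wars

**Lemma 2 (Sorting).** *Under the weakest-first order, $b_1>b_2>\dots>b_M$ at the end of every round.*

**Theorem 1 (At most five slots).** *Let $M\le5$ and let the order be weakest-first. For every $\gamma\in(0,1]$, all distinct strengths and all small $\varepsilon$, the following hold.*

1. *After the first round, a crash occurs at least once in every $\lceil v_1/\varepsilon\rceil$ rounds.*
2. *There is a set of at most $M$ profiles that contains $c_n(b)$ for every $b$ and every $n\ge2$. For $M\le3$, every crash ends at $(M\varepsilon,\dots,2\varepsilon,\varepsilon)$.*
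3. *There are at most $M$ periodic orbits, each made of at most $M$ wars. Every trajectory is periodic from its $(M+1)$-th crash on.*

*Moreover, for any fixed $K,\Lambda,d$, no profile is $(K,\Lambda,d)$-expansive once $\varepsilon$ is small enough.*

The case $M=3$ is the restart seen in [1]. In general, it takes two sellers to keep a block above the floor. At a crash, two sellers or more land on two or more others. With five slots, this leaves too few sellers for a second rising block, and the system forgets its past. With six, a pair can survive below the crash and carry information into the next war.

## 4. Long menus: the return map

Let $M=m+4$ with $m\ge2$, and fix any revision order. Call sellers $1,\dots,m$ the *leaders*, and write $C,D,E,F$ for sellers $m+1,\dots,m+4$. We choose strengths for which each war has the following stages.

| Stage | Rising blocks, from the top | The stage ends when |
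|---|---|---|
| 1 | $\{1,\dots,m,C,D\}$, $\{E,F\}$ | $D$ steps down |
| 2 | $\{1,\dots,m,C\}$, $\{D,E\}$ with or without $F$ | $C$ steps down |
| 3 | $\{1,\dots,m\}$, $\{C,D,E\}$ with or without $F$ | $E$ steps down |
| 4 | $\{1,\dots,m\}$, $\{C,D\}$, $\{E,F\}$ | the leaders step down |

The relevant thresholds in (1) are
$$
E_n=(1-\theta^n)v_E,\qquad F_n=(1-\theta^n)v_F,
$$
$$
H_D=(1-\theta^{m+1})v_D,\qquad H_C=(1-\theta^m)v_C,\qquad H_m=(1-\theta^{m-1})v_m .
$$
Define the slopes
$$
\lambda=\frac{m}{m-2\theta^{m-1}},\qquad
\kappa=\frac{2m/3-2\theta^m}{m+1-2\theta^m},\qquad
\nu=\frac{(m+1)/3-\theta^{m+1}}{(m+2)/2-\theta^{m+1}} .
$$
Since $\theta<2/3$, we have $1<\lambda<3$, $0<\kappa<2/3$ and $0<\nu<1$. We also need the following linear functions of $v$:
$$
\begin{aligned}
P&=\tfrac{m+2}{2}F_1,\qquad W=\theta^{m+1}F_1,\qquad J=m\big(\tfrac{E_1}{3}-\tfrac{F_3}{12}\big),\\
\xi_0&=H_C-H_D+\theta^mE_1-(m+1)\big(\tfrac{E_1}{2}-\tfrac{F_2}{6}\big),\\
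X_0&=H_C+\theta^mE_1+m\big(\tfrac{E_2}{3}-\tfrac{F_3}{12}\big),\\
s_0&=\frac{H_m+\theta^{m-1}E_2-X_0}{m-2\theta^{m-1}},\qquad \omega=E_2-H_D-ms_0 .
\end{aligned}
$$

**Assumption 1.** The strengths satisfy:

- (A1) $\theta^mE_1>v_F+P+|\xi_0|$;
- (A2) $v_E<s_0<2v_E$;
- (A3) $(1-\theta)v_D>8v_E$;
- (A4) $v_1-v_m<(1-\theta)\theta^{m-1}v_m$.

When $E$ and $F$ compete only with each other, they rise at speed $2$ up to level $F_1$. There $F$ takes the floor and $E$ joins it. So $z=\max\{b_E,b_F\}$ traces a sawtooth of height $F_1$.

**Definition 2 (Regular profile and phase).** A tidy profile at the end of a round is *regular* if:

- $\{1,\dots,m,C,D\}$ is a block with level $x\in(v_E,H_D-v_E)$;
- $z\le F_1+2\varepsilon$;
- either $\{E,F\}$ is a block, or $F$ has just left that block for the floor and $E$ has not moved since.

Its *phase* is $\varphi(b)=x-H_D-\frac{m+2}{2}z\in\mathbb R/P\mathbb Z$.

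For $\varphi\in[W-P,W]$, put
$$
u(\varphi)=\begin{cases}\varphi-\xi_0,&\varphi\ge0,\\ \nu\varphi-\xi_0,&\varphi\le0,\end{cases}
\qquad
\begin{aligned}\Phi_-(\varphi)&=\omega+\lambda u(\varphi),\\ \Phi_+(\varphi)&=\omega-\lambda J+\lambda\kappa\, u(\varphi).\end{aligned}
$$
All congruences below are modulo $P$, unless stated otherwise.

**Lemma 3 (Return map).** *Let Assumption 1 hold, let the revision order be arbitrary, and let $b$ be regular. Then $c_1(b)$ exists and is regular, with leading level in $(2v_E,7v_E)$. Further, there is $\varphi\in[W-P,W]$ with $\varphi\equiv\varphi(b)+O(\varepsilon)$ for which one of the following holds:*

- $(-)$ $\;u(\varphi)\le O(\varepsilon)$ *and* $\varphi(c_1(b))\equiv\Phi_-(\varphi)+O(\varepsilon)$;
- $(+)$ $\;u(\varphi)\ge-O(\varepsilon)$ *and* $\varphi(c_1(b))\equiv\Phi_+(\varphi)+O(\varepsilon)$.

The factor $\lambda>1$ has a simple source. In Stage 4 the leaders rise at speed $m$, while their fallback block $\{C,D\}$ rises at speed $2$. A head start $h$ makes them give up earlier by $h/(m-2\theta^{m-1})$. On landing they add $m$ to the speed of the fallback block, so the merged block has a head start $\lambda h$. The pair $\{E,F\}$ acts as a clock, which retains this head start only modulo $P$.

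## 5. Long menus: chaotic wars

Call a profile *low* if all its bids are at most $(1-\theta)v_M/2$. Thus the low profiles are those near the threat point.

**Theorem 2 (Six or more slots).** *For every $M\ge6$ and every $\gamma\in(0,1]$, there is a nonempty open set of strength vectors for which, under every fixed revision order, the dynamics is chaotic from the low profiles.*

In the proof, the branch $\Phi_+$ contracts. We choose the strengths so that each use of it is outweighed by uses of the expanding branch $\Phi_-$. When customers explore enough, the whole map can be made expanding.

**Theorem 3 (Chaos from every initial profile).** *Let $M=6$ and $\theta+\theta^2+\theta^3>1$, which holds for $\gamma\ge0.861$. The strength vectors that satisfy Assumption 1 and $\xi_0>W$ form a nonempty open set. For each of them, the dynamics is chaotic from all profiles under the weakest-first order, and from the low profiles under every fixed order.*

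**Example 1.** Let $\theta=3/5$, so that $\gamma\approx0.95$, and let
$$
v=(6000,\ 5400,\ 3135,\ 2500,\ 100,\ 5).
$$
Then $P=4$, $W=0.432$, $\xi_0=2.4$, $\theta^2E_1=14.4$ and $s_0\approx169.48$, so Theorem 3 applies. Up to $O(\varepsilon)$, successive phases follow the map
$$
\varphi\longmapsto-\frac{29}{30}+\begin{cases}\frac{245}{223}\,\varphi,&-3.568\le\varphi\le0,\\[2pt] \frac52\,\varphi,&0\le\varphi\le0.432,\end{cases}\pmod 4 .
$$
Both slopes exceed one.

## 6. Conclusions

The equilibrium cycle can contain two very different kinds of motion. Under weakest-first revision, menus of at most five items always produce a short repeating sequence of wars. With six or more items, and under any fixed order, the wars can be chaotic for an open set of strengths.

Our chaotic examples use widely separated strengths, and the separation $d$ that we prove is small compared with the leaders' bids. We do not determine how common chaos is. We also leave open whether five slots rule out chaos under other revision orders, and what happens when the platform sets the prices.

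## References

1. T. S. Walunj, V. Kavitha, J. Nair, P. Agarwal. Strategic pricing and ranking in recommendation systems with seller competition. arXiv:2509.13462, 2025.
2. D. Kempe, M. Mahdian. A cascade model for externalities in sponsored search. WINE, 2008.
3. T. S. Walunj, S. Singhal, V. Kavitha, J. Nair. Equilibrium cycle: a "dynamic" equilibrium. Preprint, 2024.
4. B. Edelman, M. Ostrovsky. Strategic bidder behavior in sponsored search auctions. *Decision Support Systems* 43, 2007.
5. X. Zhang, J. Feng. Cyclical bid adjustments in search-engine advertising. *Management Science* 57, 2011.
6. E. Maskin, J. Tirole. A theory of dynamic oligopoly, II. *Econometrica* 56, 1988.
7. M. Noel. Edgeworth price cycles and focal prices: computational dynamic Markov equilibria. *Journal of Economics & Management Strategy* 17, 2008.
8. Y. Kolumbus, N. Nisan. Auctions between regret-minimizing agents. arXiv:2110.11855.
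9. A. Civilini, V. Latora. Model of spatial competition on discrete markets. arXiv:2211.07412.
10. D. Rand. Exotic phenomena in games and duopoly models. *Journal of Mathematical Economics* 5, 1978.
11. S. van Strien, C. Sparrow. Fictitious play in 3×3 games: chaos and dithering behaviour. *Games and Economic Behavior* 73, 2011.
12. I. Anagnostides, I. Gemp, G. Piliouras, K. Spendlove. Chaos in autobidding auctions. EC, 2026. arXiv:2602.09118.
13. C. Chase, J. Serrano, P. Ramadge. Periodicity and chaos from switched flow systems. *IEEE Transactions on Automatic Control* 38, 1993.

## Appendix A. Proofs related to Section 2

We use the following observation repeatedly. If $p$ other sellers bid more than a grid point $c$, then bidding $c+\varepsilon$ gives weight at least $\theta^p$.

**Proof of Lemma 1.** Bidding $\varepsilon$ earns at least $\theta^{M-1}(v_k-\varepsilon)$. So a best response $b$ earns this much, and its margin $v_k-b$ is bounded below independently of $\varepsilon$.

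Suppose another seller bids $c\in\{b,b+\varepsilon\}$, and $p$ others bid more than $c$. The weight at $b$ is at most $\theta^p(1+\theta)/2$. Moving to $c+\varepsilon$ raises it to at least $\theta^p$ and lowers the margin by at most $2\varepsilon$. For small $\varepsilon$ this is a strict improvement, a contradiction.

Finally, if $b>\varepsilon$ and nobody bids $b-\varepsilon$, then bidding $b-\varepsilon$ gives the same position at a lower cost. ∎

## Appendix B. Proofs related to Section 3

**Proof of Lemma 2.** Suppose seller $k+1$ chooses $c$, and seller $k$, who moves next, chooses $b\le c$. By Lemma 1, $b<c$. Let $p(t)$ count the bids above $t$ among the remaining sellers, and put $q=\theta^{p(b)+1-p(c)}\le\theta$.

Seller $k$ could have bid $c+\varepsilon$, and seller $k+1$ could have bid $b+\varepsilon$. Hence
$$
q(v_k-b)\ge v_k-c-\varepsilon,\qquad v_{k+1}-c\ge q(v_{k+1}-b-\varepsilon).
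$$
Adding these gives $(1-q)(v_k-v_{k+1})\le2\varepsilon$, which fails for small $\varepsilon$. ∎

**Proof of Theorem 1.** Consider a round after the first, leading from $b$ to $b'$, and set $b'_{M+1}=0$. By Lemmas 1 and 2, seller $k$ either *follows*, with $b'_k=b'_{k+1}+\varepsilon$, or *attacks* some $j<k$, with $b'_k=b_j+\varepsilon$. Seller 1 follows in every round, including the first, so $b_1=b_2+\varepsilon$. Nobody attacks seller 2, because that would tie with $b_1$.

*Step 1: the form of a crash, for any $M$.* We have $b'_1\ne b_1$, since otherwise seller 2 would have bid one tick below $b_1$. So each round that is not a crash raises $b_1$ by at least $\varepsilon$. This proves part 1.

In a crash nobody attacks seller 1, so every seller $k\le3$ follows. For $M\le3$ this gives $b'=(M\varepsilon,\dots,\varepsilon)$. For $M\ge4$, the bids $b'_1,\dots,b'_4$ are consecutive and $b'_4<b_2$.

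Seller 4 either follows or attacks seller 3. In the latter case $b'_5<b_3$. Seller 4 then has weight $\theta^2$, while following would have given it at least $\theta^3$, so
$$
v_4-b'_4\ge\theta(v_4-b'_5-\varepsilon).\tag{3}
$$

*Step 2: for $M\in\{4,5\}$, a crash ends with $b'_4\le(1-\theta^2)v_4+2\varepsilon$.* If $M=4$, then $b'_5=0$ and the bounds on $b'_5$ below are trivial.

Suppose seller 4 follows. Seller 5 had weight at most $\theta^2$ when it moved. Lemma 1 gives $b'_5\le(1-\theta^2)v_4+\varepsilon$, and the claim follows.

Suppose seller 4 attacks. Then seller 5 had weight at most $\theta^3$, so $b'_5\le(1-\theta)v_4+\varepsilon$. The claim follows from (3).

*Step 3: all trajectories pass through the same few states.* Let $G=(1-\theta^{5/2})v_4$. By Step 2, after a crash the top four bids are consecutive and $b_1<G$. Consider a round that starts from any such profile.

Seller 5, if present, bids $\varepsilon$ or attacks seller 1. If it attacks, all the others follow. Otherwise seller 4 earns at most $\theta^3v_4$ by following, and at least $\theta^{5/2}v_4-\varepsilon$ by attacking seller 1. So it attacks, and sellers $3,2,1$ follow. In both cases the top four bids stay consecutive, and $b_1$ rises by between $4\varepsilon$ and $M\varepsilon$.

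Hence, before the next crash, some round ends with consecutive top four bids and $b_1\in[G,G+M\varepsilon)$. There are $M$ such values of $b_1$. Each determines the future, because seller 5 moves first and its old bid is irrelevant. This proves part 2. Part 3 follows, since $c_n$ determines $c_{n+1}$.

*Step 4: no profile is expansive.* As $\Delta$ ranges over the grid in $[0,d]$, the profile $c_2(b^\Delta)$ takes at most $M$ values, and $c_1(b^\Delta)$ stays in a bounded box. Cover the box by finitely many cubes of side $d$.

A fraction of the shifts, bounded below independently of $\varepsilon$, share both $c_2$ and a cube for $c_1$. Two of them differ by at least a positive constant, yet their crash profiles stay within $d$ forever. For small $\varepsilon$, this contradicts (2) as $n\to\infty$. ∎

## Appendix C. Proofs related to Section 4

We first record two consequences of Assumption 1. By (A1), for all $\varphi\in[W-P,W]$,
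$$
|u(\varphi)|\le P+|\xi_0|<\theta^mE_1-v_F.\tag{4}
$$
Further,
$$
H_D+W<H_C<X_0<H_m.\tag{5}
$$
For the first inequality, $F_2<E_1$ gives $(m+1)(E_1/2-F_2/6)>E_1$. Since $\theta^m<1/2$, we get $H_C-H_D>\theta^mE_1-|\xi_0|>P>W$. The second holds because $F_3<E_2$. The third holds because $(m-2\theta^{m-1})s_0>\frac23v_E>\theta^{m-1}E_2$.

**Proof of Lemma 3.** Let $x$ be the level of the leading block, and let $y$ be the highest level outside it. We follow the trajectory for as long as $y<7v_E$. The computation will show that this holds up to the crash. Two facts restrict the sellers' choices.

(a) Sellers $E$ and $F$ cannot afford the leading block, since $x>v_E$. By (A3) and (1), every other seller prefers level $y$ to all lower options. So these sellers choose only between $x$ and $y$.

(b) While the leaders stay in the leading block, neither $D$ nor $C$ returns to it after leaving. Between two turns of such a seller, $x$ rises by at least $m\varepsilon$ and $y$ by at most $4\varepsilon$. Since $4\theta^m<m$, the quantities $x-\theta^{m+1}y$ and $x-\theta^my$ increase at a positive rate. Thus (1) keeps failing for $D$ with $n\le m+1$, and for $C$ with $n\le m$.

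Each event below occurs either when a quantity that increases at a positive rate reaches a threshold, or within a bounded number of rounds of an earlier event. The number of events is bounded independently of $\varepsilon$. Hence all times and levels are correct up to $O(\varepsilon)$, and we omit these errors from the formulas.

*Stage 1.* The leading block rises at speed $m+2$, and $y=z$ follows the sawtooth of $\{E,F\}$. The phase is constant along each tooth. It changes by $\frac{m+2}{2}F_1=P$ at each drop, so it is constant modulo $P$.

Seller $D$ leaves at its first turn with $x-\theta^{m+1}z\ge H_D$. Until then $x\le H_D+W$, so by (5) no stronger seller leaves. There are two possibilities at that turn.

- The sawtooth has dropped since the previous turn of $D$. Then $z=0$ and $x-H_D\in[0,W]$.
- It has not dropped. Then $x-H_D=\theta^{m+1}z$, with $z\in[0,F_1]$.

Put $\varphi=x-H_D-\frac{m+2}{2}z$. It lies in $[0,W]$ in the first case and in $[W-P,0]$ in the second, and it represents $\varphi(b)$. Write $u=u(\varphi)$. In both cases, by the definition of $\nu$,
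$$
x-\tfrac{m+1}{3}z=H_D+\xi_0+u.\tag{6}
$$

*Stage 2.* The leading block now rises at speed $m+1$. Sellers $D,E,F$ form one block. (If $F$ had just taken the floor, it returns, since $F_1<F_2$.) This block rises at speed $3$ up to $F_2$, where $F$ takes the floor and stays there. It then rises at speed $2$ up to $E_1$, where $E$ would leave.

Suppose $C$ has not stepped down by then. By (6), when $y=E_1$ we have
$$
x=H_D+\xi_0+u+(m+1)\Big(\frac{F_2}{3}+\frac{E_1-F_2}{2}\Big)=H_C+\theta^mE_1+u.\tag{7}
$$
Seller $C$ steps down once $x-\theta^my-H_C\ge0$. This quantity increases with time, at rate $m+1-2\theta^m>2$ when $y\ge F_2$, and it equals $u$ at $y=E_1$. By (4), it is negative while $y\le v_F$. This leaves two cases.

$(-)$ Seller $C$ does not step down before the lower block disappears. Then $u\le0$. At level $E_1$, seller $E$ joins $F$ at the floor, and $D$ joins them at its next turn. Now $x-\theta^my-H_C=u+\theta^mE_1>0$ by (4), so $C$ joins them too. Stage 3 starts with $y=0$ and with $x$ given by (7).

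$(+)$ Seller $C$ steps down earlier. Then $u\ge0$, and it does so at time $\tau=u/(m+1-2\theta^m)$ before $y$ would reach $E_1$. Stage 3 starts with $y=E_1-2\tau>v_F$ and $x=H_C+\theta^my$. (If $E$ had just left the block, it returns, since $E_1<E_2$.)

*Stage 3.* The leaders rise at speed $m$. Let $X$ be their level when $y$ reaches $E_2$.

In case $(-)$, the block $\{C,D,E,F\}$ rises at speed $4$ up to $F_3$, where $F$ takes the floor, and then at speed $3$. In case $(+)$, seller $F$ cannot afford the block, so $\{C,D,E\}$ rises at speed $3$ throughout. Therefore
$$
\begin{aligned}
(-)\quad X&=H_C+\theta^mE_1+u+m\Big(\frac{F_3}{4}+\frac{E_2-F_3}{3}\Big)=X_0+u,\\
(+)\quad X&=H_C+\theta^m(E_1-2\tau)+\frac m3(E_2-E_1+2\tau)=X_0-J+\kappa u.
\end{aligned}\tag{8}
$$
By (4), we have $0\le-u<v_E/2$ in case $(-)$. In case $(+)$ we have $0\le\kappa u<\frac23(E_1-v_F)<J<mv_E/3$. Thus
$$
0\le X_0-X\le mv_E/3.\tag{9}
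$$
In particular $x\le X_0<H_m$ so far, which confirms that no leader has left.

*Stage 4.* At $y=E_2$, seller $E$ joins $F$ at the floor, and a new sawtooth starts. Seller $E$ does not return, because $y-\theta^2z$ increases, and $F$ cannot afford $y$. At time $s$ after this event,
$$
x=X+ms,\qquad y=E_2+2s,\qquad z\equiv2s\pmod{F_1}.
$$
The weakest leader, $m$, leaves when $x-\theta^{m-1}y=H_m$. This happens at
$$
s_*=s_0+\lambda(X_0-X)/m .
$$
By (A2), (9) and $\lambda<3$, we have $v_E<s_*<3v_E$. So $2v_E<y<7v_E$ at that time, as required.

Each other leader $k$ then finds at most $m-2$ other sellers in the leading block at its next turn. If it finds none, it must leave. Otherwise we use $v_m-x=\theta^{m-1}(v_m-y)$ and $v_m-y>\theta v_m$, the latter by (A3). With (A4), they give
$$
v_k-x=(v_k-v_m)+\theta^{m-1}(v_m-y)<\theta^{m-2}(v_m-y)<\theta^{m-2}(v_k-y),
$$
so again it leaves. Sellers $C$ and $D$ stay, since the inequalities in (b) now have slack independent of $\varepsilon$.

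Thus all leaders join $\{C,D\}$ before seller $m$ moves again. The round in which the last of them does so is the first crash. It ends in a regular profile, because $H_D>8v_E$. The phase of that profile is
$$
E_2+2s_*-H_D-(m+2)s_*=\omega+\lambda(X-X_0).
$$
Substituting (8) completes the proof. ∎

## Appendix D. Proofs related to Section 5

We begin with three observations that are used in both proofs.

*Choosing the strengths.* The numbers $(v_F,v_E,H_D,\xi_0,s_0)$ are linear coordinates for $(v_F,v_E,v_D,v_C,v_m)$. Given $v_F>0$ and $\xi_0$, condition (A1) holds for large $v_E$, and then (A3) holds for large $H_D$. We may then take any $s_0\in(v_E,2v_E)$.

The derivation of (5) did not use the ordering of the strengths. So (5), (A1) and (A3) give $v_m>v_C>v_D>v_E>v_F$. Finally, choose $v_1>\dots>v_{m-1}$ slightly above $v_m$, so that (A4) holds.

*Low profiles.* Let Assumption 1 hold and start from a low profile. By (1), in the first round each seller moves to the top, which creates a single block. Seller $F$ leaves it at level $F_{m+3}$ and stays at the floor. Seller $E$ leaves at $E_{m+2}$, and the sawtooth starts. Seller $E$ does not return, since $x-\theta^{m+2}z$ increases.

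When $x$ passes $v_E$, the profile is regular and no crash has occurred. As in Stage 1, its phase is
$$
E_{m+2}-H_D+O(\varepsilon).\tag{10}
$$

*A criterion for (2).* Let $b$ be regular, with leading level in $(2v_E,7v_E)$. For small $d$ and $\Delta\in[0,d]$, the profile $b^\Delta$ is regular and has phase $\varphi(b)+\Delta$.

Let $h_j$ be the distance in $\mathbb R/P\mathbb Z$ between the phases of $c_j(b^\Delta)$ and $c_j(b^{\Delta'})$. Then $h_0=|\Delta-\Delta'|$. Under the hypothesis of (2), we also have $h_j\le Md/2$ for $j\le n$. Suppose that, for some constants $a>0$ and $\Lambda>1$, and all $j<n$,
$$
h_{j+1}\ge\sigma_jh_j-O(\varepsilon),\qquad \sigma_0\sigma_1\cdots\sigma_j\ge a\Lambda^{j+1}.\tag{11}
$$
Iterating gives
$$
h_0\le a^{-1}\Lambda^{-n}h_n+O(\varepsilon)\,a^{-1}\sum_{j\ge1}\Lambda^{-j},
$$
which is the conclusion of (2). So it suffices to prove (11).

**Proof of Theorem 2.** Put $\rho=\lambda\kappa$. We first check that $\rho<1$. For $m\ge3$, we have $\lambda<27/19<3/2$ and $\kappa<2/3$. For $m=2$, the inequality $\rho<1$ is equivalent to $3\theta-2\theta^3<5/3$, and the left side is at most $\sqrt2$.

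*Step 1: the parameters.* Take $v_F=1$ and $\xi_0=W/2$, and put $w=W/(4\lambda)$. Choose $v_E$, $H_D$ and $s_0$ in turn, as above, so that also
$$
\lambda J\equiv(\lambda-\rho/2)w,\qquad E_{m+2}-H_D\equiv\xi_0-w/2,\qquad \omega\equiv\xi_0+(\lambda-1)w .
$$
The first two congruences have arbitrarily large solutions. The third has a solution $s_0\in(v_E,2v_E)$ because $mv_E>P$.

Use the coordinate $t=1+(\varphi-\xi_0)/w$, and let $I=[\rho/4,\,2\lambda]$. The interval $I$ corresponds to a compact subinterval of $(0,W)$, on which $u=w(t-1)$. In this coordinate, $\Phi_-$ is $t\mapsto\lambda t$ and $\Phi_+$ is $t\mapsto\rho(t-\frac12)$.

Now let $v$ range over a small neighbourhood of the chosen vector. By Lemma 3, each war that starts with $t\in I$ satisfies one of
$$
\begin{aligned}
(-)\quad&t\le1+O(\varepsilon),&t'&=\lambda t+e_-+O(\varepsilon),\\
(+)\quad&t\ge1-O(\varepsilon),&t'&=\rho(t-\tfrac12)+e_++O(\varepsilon).
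\end{aligned}\tag{12}
$$
Here $e_\pm$ depend continuously on $v$, do not depend on $t$, and vanish at the chosen vector. Fix a small $\chi>0$, specified below. Take the neighbourhood and $\varepsilon$ so small that the total error in each relation of (12) is at most $\chi$.

*Step 2: invariance.* In case $(-)$, we have $t'\in[\lambda\rho/4-\chi,\ \lambda+(\lambda+1)\chi]$. In case $(+)$, we have $t'\in[\rho/2-2\chi,\ 2\lambda-\frac12+\chi]$. For small $\chi$, both intervals lie in the interior of $I$.

By (10), a low profile leads to a regular profile with $t$ close to $\frac12$. So all its crash profiles have $t$ in a fixed compact subset of the interior of $I$. For small $d$, their shifts also have $t\in I$, and so do all later crash profiles of those shifts.

*Step 3: expansion.* Let $\sigma=\lambda$ in case $(-)$ and $\sigma=\rho$ in case $(+)$. For $\chi\le\rho/4$ and $t\in I$, (12) gives
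$$
(-)\quad t'\le\sigma t\Big(1+\frac{4\chi}{\rho}\Big),\qquad\qquad
(+)\quad t'\le\sigma t\Big(1-\frac1{8\lambda}\Big).
$$
For small $\chi$, a war of type $(-)$ multiplies $t$ by at least $(1+\lambda)/2$. So there is $\ell$, independent of $\chi$, such that any $\ell$ consecutive wars include one of type $(+)$. Choose $\chi$ so small that
$$
\zeta:=\Big(1+\frac{4\chi}{\rho}\Big)^{\ell}\Big(1-\frac1{8\lambda}\Big)<1 .
$$
Multiplying the inequalities along a trajectory gives
$$
\frac\rho4\le t_j\le2\lambda\,\sigma_0\cdots\sigma_{j-1}\Big(1+\frac{4\chi}{\rho}\Big)^{\ell}\zeta^{\lfloor j/\ell\rfloor}.
$$
This is the second condition in (11), with $\Lambda=\zeta^{-1/\ell}$.

*Step 4: comparing two trajectories.* Assume the hypothesis of (2), and let $j<n$. Suppose that the wars following the $j$-th crash are of different types on the two trajectories. Then both values of $t_j$ are within $Md/(2w)+O(\varepsilon)$ of $1$. The next values are close to $\lambda$ and $\rho/2$, so they differ by more than $1/4$. For small $d$, this contradicts $h_{j+1}\le Md/2$.

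So the two wars have the same type. The constants $e_\pm$ cancel in the difference, and $h_{j+1}=\sigma_jh_j+O(\varepsilon)$. This proves (11). ∎

**Proof of Theorem 3.** The set of strengths is defined by strict inequalities, and it is nonempty by the first observation above.

*Step 1: expansion.* Here $m=2$, so
$$
P=2F_1,\qquad\lambda=\frac1{1-\theta},\qquad\lambda\nu=\frac{1+\theta+\theta^2}{2-\theta^3}>1 .
$$
The hypothesis forces $\theta>1/2$, so $2<\lambda<3$. Since $u\le W-\xi_0<0$, only case $(-)$ of Lemma 3 occurs.

The map $\Phi_-$ is continuous on $[W-P,W]$, with slopes $\lambda\nu$ and $\lambda$. Its values at the two ends differ by
$$
\lambda\big(W+\nu(P-W)\big)=\lambda F_1,
$$
which is at distance $(\lambda-2)F_1>0$ from $P\mathbb Z$.

Assume the hypothesis of (2), with $d$ small, and let $j<n$. Lemma 3 supplies representatives in $[W-P,W]$ for the two phases at the $j$-th crash. They cannot lie near opposite ends of this interval, since $h_{j+1}$ would then be close to $(\lambda-2)F_1$. So they differ by $h_j+O(\varepsilon)$ as real numbers, and their images differ by less than $P/2$. Hence
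$$
h_{j+1}\ge\lambda\nu\,h_j-O(\varepsilon),
$$
which proves (11).

It remains to show that the trajectory reaches a regular profile before its second crash. For low profiles this was shown above.

*Step 2: arbitrary initial profiles, under the weakest-first order.* By Step 1 of the proof of Theorem 1, a crash occurs and leaves the top four bids consecutive. Since $b'_5<v_E$, seller 4 ends it with $b'_4\le(1-\theta)v_4+v_E$. This is clear if seller 4 follows, and it follows from (3) if seller 4 attacks. By (A3) and $\theta>1/2$,
$$
H_D=(1+\theta+\theta^2)(1-\theta)v_4>(1-\theta)v_4+6v_E .
$$
So $b_1<H_D-4v_E$ after the crash.

Consider a later round that starts with the top four bids consecutive and $b_1<H_D-v_E$. If seller 5 moves above $b_1$, then sellers $4,3,2,1$ follow. Otherwise, a position behind sellers $1,2,3$ earns seller 4 at most $\theta^3v_4<v_4-b_1-\varepsilon$. So it attacks seller 1, and sellers $3,2,1$ follow. Thus the top four bids stay consecutive and rise.

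Take the first such round that starts with $b_1>2v_E$. In it, sellers 5 and 6 cannot afford the leading block. Seller 6 takes the floor or attacks seller 5 at a level below $F_1$, and seller 5 follows. The round therefore ends in a regular profile, and Lemma 3 applies to all later crashes. ∎
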